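# Rectified Nearest Feature Line Segment Has Limiting Risk Within a Factor 1 + O(1/d) of Bayes for Two Classes with Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the large-sample risk of the Rectified Nearest Feature Line Segment (RNFLS) classifier for two classes with arbitrary densities in Euclidean space of dimension $d\ge2$. The limiting risk is strictly below that of the Nearest Neighbor (NN) rule whenever the latter exceeds the Bayes risk. It is also at most $1+C/d$ times the Bayes risk, where $C$ is an absolute constant, and the order $1/d$ cannot be improved for this classifier. No smoothness or margin condition is needed. The original analysis of Du and Chen omitted the rectification step, treated two planar Gaussian classes, and relied on a conjectured concentration property. That conjecture is proved here as well, for isotropic Gaussian densities in every dimension $d\ge2$.

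**Keywords**

Pattern classification, rectified nearest feature line segment, concentration property, Bayes risk, Poisson process

## 1 Introduction

The Nearest Feature Line method [1] represents a class by the lines through pairs of its sample points. Du and Chen [2] replaced the lines by segments, obtaining the Nearest Feature Line Segment (NFLS) rule. They then deleted every segment that enters the territory of another class. The resulting classifier, RNFLS, has no tuning parameter and fits all training labels. Other ways of selecting segments have since been proposed [3].

The good performance of RNFLS on overlapping classes is attributed in [2] to a *concentration property*. For uniform samples in a disk, segments are shown to be densest at the center. A Gaussian version is conjectured and used to argue that NFLS has smaller conditional risk than NN for two planar Gaussian classes. That argument leaves out rectification, which changes the geometry substantially: where classes overlap, long segments are deleted. It also does not quantify the gain. We know of no later risk bound for RNFLS itself.

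The natural benchmarks come from other rules. The limiting risk of NN is at most twice the Bayes risk [4]. For $k$-NN the worst-case factor is $1+\Theta(k^{-1/2})$ [5]. The closest result to ours is due to Belkin, Hsu and Mitra [6], who found that simplicial interpolation, another geometric rule that fits all labels, approaches the Bayes risk as the dimension grows. Under regularity assumptions on the support and the posterior, they bound its limiting excess risk by $O(d^{-1/2})$, and by an exponentially small quantity under a hard margin condition. Consistent interpolating rules of a different kind are obtained by averaging a growing number of labels with singular weights [6], [7].

In this paper, RNFLS is analyzed exactly as defined in [2], with the Euclidean norm, for two classes with densities in dimension $d\ge2$. The sample size tends to infinity with $d$ fixed. The contributions are the following.

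- The limiting risk is shown to exist and to be strictly below that of NN, unless NN already attains the Bayes risk.
- The worst-case ratio of the limiting risk to the Bayes risk is shown to be $1+\Theta(1/d)$.
- The concentration conjecture of [2] is proved for isotropic Gaussian densities.

## 2 Background

### 2.1 The RNFLS Method

Place the query at the origin, and let the two classes be disjoint locally finite sets $\mathcal A,\mathcal B\subset\mathbb R^d$. The *territory* of $z\in\mathcal B$ is the open ball with center $z$ and radius $\operatorname{dist}(z,\mathcal A)$. A segment with both endpoints in $\mathcal A$ is *retained* if it misses all these territories. Single points of $\mathcal A$ count as segments and are always retained.

Let $D(\mathcal A,\mathcal B)$ be the infimum of the distances from the origin to the retained segments of $\mathcal A$, with $\inf\emptyset=\infty$. RNFLS compares $D(\mathcal A,\mathcal B)$ with $D(\mathcal B,\mathcal A)$ and selects the nearer class. Ties are broken arbitrarily.

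The rule commutes with translations and dilations. Enlarging $\mathcal A$ or reducing $\mathcal B$ shrinks the territories of $\mathcal B$, so

$$
\mathcal A\subset\mathcal A',\quad \mathcal B'\subset\mathcal B
\quad\Longrightarrow\quad
D(\mathcal A',\mathcal B')\le D(\mathcal A,\mathcal B).\tag{1}
$$

### 2.2 Risks and Notation

The training set consists of $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{1,2\}$. The risk is the probability of misclassifying a further independent copy, averaged over the training set. Put $\eta(x)=P(Y=1\mid X=x)$ and $q(x)=\min\{\eta(x),1-\eta(x)\}$. The Bayes risk and the limiting NN risk [4], [5] are

$$
\mathcal R^*=E\,q(X),\qquad
\mathcal R_{NN}=\mathcal R^*+E\big[(1-2q(X))\,q(X)\big].\tag{2}
$$

We write $B(x,r)$ for a closed ball and $\kappa_d$ for the volume of the unit ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

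### 2.3 Tools

We use the following published results.

**Mecke formula** [8, Theorem 4.4]. The expectation of a nonnegative sum over distinct $k$-tuples of a Poisson process is obtained by integrating over the tuple against the $k$-fold intensity measure, with the tuple added to the process.

**Harris inequality** [8, Theorem 20.4]. Let $\mathcal A,\mathcal B$ be independent Poisson processes. Two events that are both increasing in $\mathcal A$ and decreasing in $\mathcal B$ are nonnegatively correlated.

**Poisson concentration.** Let $F$ be a bounded function of a Poisson process with intensity $\nu$. Suppose that adding a point $y$ changes $F$ by an amount $\nabla_yF$ with $0\le\nabla_yF\le\Delta(y)\le\Delta_0$, where $\Delta$ is deterministic. Then, for $s\ge0$,

$$
\operatorname{Var}F\le\int\Delta^2d\nu,\qquad
\log Ee^{s(F-EF)}\le\frac{s^2}{2}e^{s\Delta_0}\int\Delta^2d\nu.\tag{3}
$$

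The first bound is the Poincaré inequality [8, Theorem 18.7]. The second follows from Wu's inequality [9],

$$
\operatorname{Ent}(e^F)\le E\Big[e^F\int\psi(\nabla_yF)\,d\nu(y)\Big],\qquad \psi(t)=te^t-e^t+1.
$$

Indeed, $\psi(t)\le t^2e^t/2$ for $t\ge0$, so the derivative of $s^{-1}\log Ee^{sF}$ is at most $\frac12e^{s\Delta_0}\int\Delta^2d\nu$.

**Gaussian correlation** [10]. If $G$ is a standard Gaussian vector and $K_1,\dots,K_N$ are closed convex sets symmetric about the origin, then for every vector $b$,

$$
P\Big(G-b\in\bigcap_iK_i\Big)\ge e^{-|b|^2/2}\prod_iP(G\in K_i).\tag{4}
$$

Royen's theorem is the case $b=0$. The general case follows by shifting the density and using symmetry and $\cosh\ge1$.

## 3 The Limiting Risk of RNFLS

### 3.1 Main Result

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $d\ge2$, and consider a two-class problem in which $X$ has a density on $\mathbb R^d$. As $n\to\infty$, the risk of RNFLS converges to a limit $\mathcal R_{RNFLS}$, and:*

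*(a) $\mathcal R_{RNFLS}\le\mathcal R_{NN}$, with strict inequality unless $\mathcal R_{NN}=\mathcal R^*$.*

*(b) $\mathcal R_{RNFLS}\le(1+C/d)\,\mathcal R^*$.*

*(c) For every $d\ge2$ there is such a problem with $\mathcal R^*>0$ and $\mathcal R_{RNFLS}\ge(1+c/d)\,\mathcal R^*$.*

Convergence is proved in Section 3.2, part (a) in Section 4.1, and parts (b) and (c) in Sections 4.2 and 4.3.

### 3.2 Reduction to a Poisson Model

Take a homogeneous Poisson process in $\mathbb R^d$. Assign each point independently to $\mathcal B$ with probability $q$, and otherwise to $\mathcal A$. Define

$$
\varphi_d(q)=P\{D(\mathcal B,\mathcal A)<D(\mathcal A,\mathcal B)\}.
$$

By scaling, this does not depend on the intensity. Clearly $\varphi_d(0)=0$.

**Proposition 1.** *Under the assumptions of Theorem 1, the risk converges to*

$$
\mathcal R_{RNFLS}=\mathcal R^*+E\big[(1-2q(X))\,\varphi_d(q(X))\big].\tag{5}
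$$

*Proof.* We first show that the decision in the Poisson model is local when $0<q<1$. Call a sample point *isolated* if no other sample point lies within distance $1$ of it. For large $k$, let $E_k$ be the event that:

1. every point of $B(0,3k)$ is at distance less than $\sqrt k$ from each class;
2. every segment from $B(0,\sqrt k)$ to $\partial B(0,k)$ passes at distance less than $1$ from an isolated point of each class.

This event depends only on the configuration in $B(0,4k)$. A covering by $O(k^d)$ balls of radius $\sqrt k/3$ shows that the first condition has probability tending to one.

For the second, take $1/4$-nets of the ball and the sphere. They give $O(k^{2d})$ segments that approximate all the others within $1/4$. On each, choose at least $k/10$ centers spaced $4$ apart. Fix a class, and at each center consider the event that the ball of radius $2$ contains exactly one sample point, which has that class and lies within $1/2$ of the center. These events are independent and have a positive probability that does not depend on $k$. One success supplies the required isolated point. A union bound gives $P(E_k)\to1$.

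Now take any configuration satisfying $E_k$. Both class distances are below $\sqrt k$. By condition 2, every retained segment that comes this close lies in $B(0,k)$. By condition 1, the territory of a sample point in $B(0,3k)$ is determined within $B(0,4k)$. A sample point with $|z|>3k$ has territory radius below $|z|-3k+\sqrt k$, so its territory misses $B(0,k)$. Hence both distances are attained and are determined by the configuration in $B(0,4k)$.

Ties have probability zero in the Poisson model. The pairs whose segment has a prescribed distance from the origin form a null set, by homogeneity for a positive distance and by $d\ge2$ for distance zero. Spheres are null as well. The claim follows by conditioning on one class and applying the Mecke formula to the other.

Let $f$ be the density of $X$, and let $x$ be a Lebesgue point of $f\eta$ and $f(1-\eta)$ with $f(x)>0$. Rescale the sample by $z\mapsto(nf(x))^{1/d}(z-x)$. On every fixed ball, the two class intensities converge in $L^1$ to the constants $\eta(x)$ and $1-\eta(x)$. The binomial point count converges to a Poisson count, so the labeled sample in that ball converges in total variation to the Poisson model. If $q(x)>0$, locality shows that the conditional risk at $x$ tends to $q(x)+(1-2q(x))\varphi_d(q(x))$.

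Suppose that $q(x)=0$. With probability tending to one as $n\to\infty$ and then $k\to\infty$, the correct class has a point in $B(0,k)$ and the other class has none in $B(0,4k)$. The territory of that point keeps all retained segments of the other class at distance at least $2k$. The conditional risk therefore tends to zero. Dominated convergence gives Equ.(5). □

## 4 Analyzing the Risk

### 4.1 Two Concentration Properties

We begin with the conjecture expressed by Equ.(23) of [2]. Segment integrals of the type below also occur in the random waypoint model [11] and in the study of betweenness centrality [12].

**Proposition 2.** *Let $f$ be the standard Gaussian density on $\mathbb R^d$, $d\ge2$. Let $N(x,r)$ be the probability that the segment joining two independent samples from $f$ meets $B(x,r)$. Then*

$$
\lim_{r\to0}\frac{N(x,r)}{\kappa_{d-1}r^{d-1}}=k(|x|)\,f(x),
$$

*where $k$ is positive and strictly decreasing.*

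*Proof.* Write the endpoints as $y$ and $y+Lu$, with $|u|=1$. The segment meets the ball exactly when $y$ is within $r$ of $[x-Lu,x]$. This region has volume $\kappa_{d-1}r^{d-1}L+\kappa_dr^d$. Since $f(y)f(y+Lu)\le e^{-L^2/4}$, dominated convergence gives the limit

$$
\int_{S^{d-1}}\int_0^\infty\int_0^L L^{d-1}f(x-su)f(x+(L-s)u)\,ds\,dL\,du.
$$

With $m=L-2s$, the product of the densities is $f(x)f(x+mu)e^{(m^2-L^2)/4}$. We have $|ds|=|dm|/2$, and $(m,u)\mapsto w=mu$ is two-to-one. The limit is thus $f(x)\int f(x+w)h(|w|)\,dw$, where

$$
h(m)=m^{1-d}\int_m^\infty L^{d-1}e^{(m^2-L^2)/4}dL
=\frac1{2m}\int_0^\infty\Big(1+\frac t{m^2}\Big)^{(d-2)/2}e^{-t/4}dt.
$$

The function $h$ decreases strictly to zero, so $h(|w|)$ is a mixture of indicators of centered balls. The Gaussian measure of a ball of fixed radius decreases strictly as its center moves away from the origin. □

The rectified rule has a concentration property that needs no Gaussian assumption: it selects the locally rarer class less often than that class occurs. The inequality behind this is classical. It follows from the Moore–Shannon inequality [13], and we use its spectral proof for intersecting families [14].

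**Proposition 3.** *Let $d\ge2$. The function $\varphi_d$ is nondecreasing, and*

$$
k\,\varphi_d(q/k)\le\varphi_d(q)\qquad(k=1,2,\dots).\tag{6}
$$

*For $0<q<1/2$,*

$$
3^{-d}q\le\varphi_d(q)<q.\tag{7}
$$

*Proof.* Condition on the positions $z_1,z_2,\dots$. For a subset $S$ of these points, let $F(S)$ be the indicator of $D(S,S^c)<D(S^c,S)$. By Equ.(1), $F$ is increasing. A set and its complement cannot both have value $1$, and therefore

$$
F(S)F(S')=0\qquad\text{whenever }S\cap S'=\emptyset.\tag{8}
$$

Monotonicity of $\varphi_d$ follows from that of $F$. Split $S$ uniformly at random into $S_1,\dots,S_k$. Then $\sum_jF(S_j)\le F(S)$, which gives Equ.(6).

Let $0<q<1/2$ and $\theta=q/(1-q)$. Independently put each point in $S$, in $S'$, or in neither, with probabilities $q,q,1-2q$. The variables $\chi_i(S)=(1_{z_i\in S}-q)/\sqrt{q(1-q)}$ satisfy $E\chi_i(S)\chi_i(S')=-\theta$. Expand $F$ in the orthonormal basis $\prod_{i\in U}\chi_i$, with $U$ finite, and put $h=EF(S)$. By Equ.(8),

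$$
0=\sum_U(-\theta)^{|U|}\widehat F(U)^2\ge h^2-\theta(h-h^2).
$$

Thus $h\le q$.

If $h=q$, all coefficients with $|U|\ge2$ vanish, so $F=q+\sum_ia_i(1_{z_i\in S}-q)$ almost surely. Changing one label preserves null sets, so each $a_i$ is $0$ or $1$. They cannot all vanish. Hence there is an index $i$ such that $F=1$ almost surely on $\{z_i\in S\}$.

We exclude this on the following event of positive probability: the open unit ball is empty, and every $y$ with $1\le|y|\le3$ is within $0.1$ of at least two sample points. Suppose that $S\cap B(0,4)$ has at most one point $z$. Choose a unit vector $u\perp z$, or any unit vector if there is no such point.

There are points of $S^c$ within $0.1$ of $2u$ and of $-2u$. Their segment lies in $B(0,2.1)$ and is at distance at least $0.9$ from $z$. Territories of points of $S$ outside $B(0,3)$ miss $B(0,2.9)$. If $|z|\le3$, its territory has radius at most $0.1$. The segment is therefore retained, and $D(S^c,S)\le0.1$.

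A point of $S^c$ within $0.1$ of $u$ has territory radius at least $\sqrt2-0.1$. Hence $D(S,S^c)\ge\sqrt2-1.2>0.1$, and $F(S)=0$. For every $i$, the labelings just considered include a set of positive probability on which $z_i\in S$. So $h<q$ on our event, and averaging gives $\varphi_d(q)<q$.

Finally, with probability $3^{-d}q$ the nearest point $z$ belongs to $\mathcal B$ and all other points lie beyond radius $3|z|$. Its territory then contains $B(0,|z|)$, and $\mathcal B$ is selected. □

Equ.(2), (5) and (7) prove Theorem 1(a).

### 4.2 Retained Segments in High Dimension

Let $\nu$ be Lebesgue measure divided by $\kappa_d$, so that $\nu(B(x,r))=r^d$. In this subsection $\mathcal A,\mathcal B$ are independent Poisson processes with intensities $\nu$ and $\theta\nu$. We write $D_\theta=D(\mathcal A,\mathcal B)$ and assume

$$
\tfrac12\le\theta\le2,\qquad 1\le r\sqrt d\le2,\qquad d\ge d_0,\tag{9}
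$$

where $d_0$ is a sufficiently large absolute constant. Put

$$
\gamma=\kappa_{d-1}/\kappa_d,\qquad \beta=\gamma\,\Gamma(2-1/d),
$$

$$
M_\theta(r)=\gamma d\,r^{d-1}\int_0^\infty L^de^{-\theta\beta L}dL
=\theta^{-(d+1)}(r/r_d)^{d-1},\tag{10}
$$

where $r_d^{\,d-1}=\beta^{d+1}/(\gamma d\cdot d!)$. Stirling's formula gives $\gamma\sim\beta\sim\sqrt{d/2\pi}$ and

$$
r_d\sqrt d\to e/\sqrt{2\pi}=1.08\ldots
$$

We shall show that $D_\theta\le r$ is unlikely when $M_\theta(r)$ is small and likely when it is large. The exponent $d+1$ in Equ.(10) then makes the rule sensitive to a class imbalance of order $1/d$.

#### 4.2.1 The Probability of Not Trespassing

Let $I$ be a segment of length $L$, and let $\rho(z)$ be the distance from $z$ to its line. Let $S_I$ be the slab of points that project into the relative interior of $I$, and put

$$
W_I=\{z\in S_I:\operatorname{dist}(z,\mathcal A)>\rho(z)\}.
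$$

Adding the endpoints of $I$ to $\mathcal A$ does not change $W_I$. If they belong to $\mathcal A$, then $I$ enters the territory of $z\in\mathcal B$ exactly when $z\in W_I$. Also,

$$
E\nu(W_I)=\gamma L\int_0^\infty(d-1)\rho^{d-2}e^{-\rho^d}d\rho=\beta L.
$$

**Lemma 1.** *Assume Equ.(9). For every $L>0$,*

$$
Ee^{-\theta\nu(W_I)}\le2e^{-(1-1/d)\theta\beta L}.\tag{11}
$$

*For $L\le d$,*

$$
P\{\nu(W_I)>\beta L+1\}\le e^{-\sqrt d/2}.\tag{12}
$$

*Proof.* Let $\rho_0^d=\sqrt d$ and $V=\nu(W_I\cap\{\rho\le\rho_0\})$. Then

$$
0\le E[\nu(W_I)-V]\le\gamma Le^{-\sqrt d}.\tag{13}
$$

Adding $y$ to $\mathcal A$ decreases $V$ by at most

$$
\Delta(y)=\nu\{z\in S_I:|z-y|\le\rho(z)\le\rho_0\}\le\sqrt d.
$$

By Fubini's theorem, $\int\Delta\,d\nu\le\gamma Ld$.

Let $z_\perp,y_\perp$ be the perpendicular displacements from the line, and let $t$ be the component of $z-y$ along it. The conditions defining $\Delta(y)$ give $2\langle z_\perp,y_\perp\rangle\ge t^2+\rho(y)^2$, and hence

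$$
t^2/2+|z_\perp-y_\perp/2|^2\le\rho_0^2-\rho(y)^2/4.
$$

If $\rho(y)>\rho_0/2$, the volume of this ellipsoid gives $\Delta(y)\le\sqrt{2d}\,(15/16)^{d/2}$. The points with $\rho(y)\le\rho_0/2$ and $\Delta(y)>0$ have measure at most $\gamma(L+4)\sqrt d\,2^{1-d}$. Since $\frac12\log\frac{16}{15}>\frac1{40}$, we obtain

$$
\int\Delta^2d\nu\le(L+1)e^{-d/40}.
$$

Apply Equ.(3) to $-V$. With Equ.(13), it gives

$$
\log Ee^{-\theta\nu(W_I)}\le-\theta\beta L+2\gamma Le^{-\sqrt d}+2(L+1)e^{2\sqrt d-d/40},
$$

which implies Equ.(11). Chebyshev's inequality for $V$ and Markov's inequality for $\nu(W_I)-V$ bound the probability in Equ.(12) by $4(L+1)e^{-d/40}+2\gamma Le^{-\sqrt d}$. □

**Proposition 4.** *There is an absolute constant $C_1\ge1$ such that, under Equ.(9),*

$$
P(D_\theta\le r)\le C_1M_\theta(r).
$$

*Proof.* For a fixed direction and length $L$, the first endpoints of segments meeting $B(0,r)$ fill a set of measure $\gamma Lr^{d-1}+r^d$. By the Mecke formula and Equ.(11), the expected number of retained segments meeting the ball, including single points, is at most

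$$
r^d+2d\int_0^\infty L^{d-1}(\gamma Lr^{d-1}+r^d)\,e^{-(1-1/d)\theta\beta L}dL.
$$

Evaluating the gamma integrals and using $(1-1/d)^{-d-1}\le C$ bounds the second term by $CM_\theta(r)$. Equ.(10) gives $r^d\le M_\theta(r)$. □

#### 4.2.2 Avoiding Territories Near the Query

All segments passing near the query face the same nearby territories. We deal with these before using a second moment. Fix an integer $H$ with $H_0\le H\le d^{1/10}$, where $H_0$ is a large absolute constant, and put

$$
K=\{z:|z|^d\le e^H\},\qquad T(z)=H+2\max\{0,\log|z|^d\}.
$$

Note that $T\le3H$ on $K$.

Let $\Pi$ be the law of the line $v+\mathbb Ru$, where $u$ is a uniform unit vector and $v$ is uniform in $u^\perp\cap B(0,r)$. For this line,

$$
\rho(z)^2=|z|^2-\langle z,u\rangle^2-2\langle z,v\rangle+|v|^2.\tag{14}
$$

Call the line *clear* if $\rho(z)^d\ge3H$ for every $z\in\mathcal B\cap K$.

**Lemma 2.** *With probability at least $1-Ce^{-H}$, the clear lines have $\Pi$-measure at least $e^{-CH^4}$.*

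*Proof.* For $z\in\mathcal B\cap K$, put $\hat z=z/|z|$ and $\xi_z=|z|^d/(3H)$. Let $\xi_0=4e^{13}$ and

$$
J=\sum_{z\in\mathcal B\cap K}\min\{1,\xi_0/\xi_z\}.
$$

The values $|z|^d$ form a Poisson process of rate $\theta$ on $[0,e^H]$, and the directions are independent and uniform. Hence

$$
\log Ee^J\le4\int_0^{e^H}\min\{1,3H\xi_0/s\}\,ds\le CH^2.
$$

The expected number of pairs with $|\langle\hat z,\hat z'\rangle|>d^{-1/3}$ is at most $8\exp(2H-d^{1/3}/2)$. So, with probability at least $1-Ce^{-H}$,

$$
J\le CH^2,\qquad |z|^d\ge e^{-H},\qquad |\langle\hat z,\hat z'\rangle|\le d^{-1/3}
$$

for all points $z$ and all distinct pairs $z,z'$ of $\mathcal B\cap K$. Fix such a configuration. Then $|\log\xi_z|\le2H$ and $0.9\le|z|\le1.1$.

Since $\frac d2(1-\xi_z^{-2/d})\ge\log\xi_z-1$, Equ.(14) shows that a line is clear if, for every $z$,

$$
\frac d2\langle\hat z,u\rangle^2+\frac{d\langle\hat z,v\rangle}{|z|}\le\log\xi_z-1.\tag{15}
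$$

Call $z$ *inner* if $\xi_z\le\xi_0$. There are at most $J$ inner points. Set $b=-12H\sum_{z\text{ inner}}\hat z$. Because $CH^3d^{-1/3}\le1$, we have

$$
\big|\langle\hat z,b\rangle+12H\,1_{z\text{ inner}}\big|\le1,\qquad |b|^2\le CH^4.\tag{16}
$$

Generate the random line from independent standard Gaussian vectors $G,G'$ by setting

$$
u=G/|G|,\qquad G''=G'-\langle G',u\rangle u,\qquad v=\varrho\,G''/|G''|,
$$

where $\varrho$ is independent and has the law of $|v|$. Write $g_z=\langle\hat z,G\rangle$ and $\tilde g_z=\langle\hat z,G'-b\rangle$. Impose the conditions

$$
\begin{cases}
|g_z|\le1,\ \ |\tilde g_z|\le1,& z\text{ inner},\\[2pt]
g_z^2/2+3|\tilde g_z|\le\log\xi_z-8,&\text{otherwise}.
\end{cases}\tag{17}
$$

Each defines a symmetric convex set in the variables $(G,G'-b)$. A set of the first kind has standard Gaussian measure at least $e^{-1}$. For a standard normal $g$, we have $P(g^2/2>s)\le e^{-s}$ for all real $s$, and $Ee^{3|g|}\le2e^{9/2}$. A set of the second kind therefore has measure at least $1-\xi_0/(2\xi_z)\ge e^{-\xi_0/\xi_z}$. By Equ.(4), all the conditions hold together with probability at least $e^{-J-|b|^2/2}\ge e^{-CH^4}$.

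Standard Gaussian tail bounds and $P(\varrho<r/2)=2^{1-d}$ show that, except with probability $Ce^{-c\sqrt d}$,

$$
|G|^2\ge d-d^{3/4},\quad |\langle G',u\rangle|\le d^{1/4},\quad
0.9\le\frac{|G''|}{\sqrt d}\le1.1,\quad \varrho\ge r/2.\tag{18}
$$

As $H^4\le d^{2/5}$, Equ.(17) and (18) hold together with probability at least $e^{-CH^4}$.

On this event $g_z^2\le2H$ and $|\langle G',u\rangle\langle\hat z,u\rangle|\le1$. The number $\lambda_z=d\varrho/(|z||G''|)$ lies in $[1/3,3]$. The left side of Equ.(15) is consequently at most

$$
g_z^2/2+\lambda_z\big(\tilde g_z+\langle\hat z,b\rangle\big)+4.
$$

For an inner point, Equ.(16) and (17) bound this by $-4H+6\le\log\xi_z-1$. For any other point, they bound it by $g_z^2/2+3|\tilde g_z|+7\le\log\xi_z-1$. So the line is clear. □

Outside $K$, two lines in different directions have few possible obstacles in common.

**Lemma 3.** *Suppose two lines meet $B(0,r)$ and the sine of the angle between their directions is at least $e^{-3}$. Their distance functions $\rho,\rho'$ satisfy*

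$$
\nu\{z\notin K:\rho(z)^d\le T(z),\ \rho'(z)^d\le T(z)\}\le Ce^{-cH}.
$$

*Proof.* Let $u,u'$ be the directions and $\epsilon=e^{-6}/8$. The matrix

$$
Q=\mathrm{Id}-\frac{1+\epsilon}2\big(uu^{\mathsf T}+u'u'^{\mathsf T}\big)
$$

has $d-2$ eigenvalues equal to $1$. The other two are at least $\epsilon$, because $|\langle u,u'\rangle|\le1-4\epsilon$. Completing the square with Equ.(14) gives a point $z_0$ such that

$$
\frac{1+\epsilon}2\big(\rho(z)^2+\rho'(z)^2\big)-\epsilon|z|^2
\ge\langle Q(z-z_0),z-z_0\rangle-Cr^2.
$$

For $\tau\ge1$, the set $\{\rho\le\tau,\ \rho'\le\tau,\ |z|\ge s\}$ is thus contained in an ellipsoid of measure at most

$$
\epsilon^{-1}\big((1+\epsilon)\tau^2-\epsilon s^2+Cr^2\big)_+^{d/2}
\le C\tau^d e^{-\epsilon d(s^2/\tau^2-1)/2}
\le C\tau^d(\tau/s)^{\epsilon d}.
$$

Here we used $dr^2\le4$. On the shell $e^k<|z|^d\le e^{k+1}$, with $k\ge H$, we have $T\le5k$. Taking $\tau^d=5k$ and $s^d=e^k$ bounds its contribution by $Ck^2e^{-\epsilon k}$. Summing over $k\ge H$ proves the lemma. □

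#### 4.2.3 Existence of a Retained Segment

**Proposition 5.** *There are absolute constants $c_2,C_2>0$ such that, under Equ.(9) and for every integer $H_0\le H\le d^{1/10}$,*

$$
P(D_\theta\le r)\ge\frac{1-e^{-c_2H}}{1+e^{C_2H^4}/M_\theta(r)}.
$$

*Proof.* Write $M=M_\theta(r)$. Condition on a configuration $\mathcal B\cap K$ for which the conclusion of Lemma 2 holds. The processes $\mathcal A$ and $\mathcal B\setminus K$ keep their laws and remain independent.

Write an ordered pair of endpoints as $I=(v-su,\ v+(L-s)u)$, with $v\perp u$. On $\{|v|\le r\}$, the measure $\nu\otimes\nu$ becomes

$$
(\gamma d)\,r^{d-1}L^{d-1}\,ds\,dL\,d\Pi.
$$

Let $L_*=d/(\theta\beta)$, which is of order $\sqrt d$. Let $\mathcal E$ consist of the pairs on clear lines with

$$
|v|\le r,\qquad L_*/2\le L\le2L_*,\qquad L/4\le s\le3L/4.
$$

This set is invariant under reversal of the pair, and its segments meet $B(0,r)$. Put $w_I=e^{-\theta\beta L}$. A gamma variable of shape $d+1$ and unit scale lies in $[d/2,2d]$ with probability at least $1/2$. Hence

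$$
\mu:=\int_{\mathcal E}w_I\,d(\nu\otimes\nu)\ge\tfrac14e^{-CH^4}M.\tag{19}
$$

For $I\in\mathcal E$ with endpoints in $\mathcal A$, define

$$
W_I'=\{z\in W_I\setminus K:\rho(z)^d<T(z)\},
$$

$$
Z_I=w_I\,e^{\theta\nu(W_I')}\,1\{\nu(W_I)\le\beta L+1\}\,1\{\mathcal B\cap W_I'=\emptyset\},
\qquad Z=\sum_IZ_I.
$$

Then $0\le Z_I\le e^2$ and $E[Z_I\mid\mathcal A]=w_I1\{\nu(W_I)\le\beta L+1\}$. The Mecke formula and Equ.(12) give

$$
EZ\ge(1-e^{-H})\mu.
$$

For any two pairs we have both

$$
E[Z_IZ_{I'}\mid\mathcal A]\le e^2w_I\tag{20}
$$

and

$$
E[Z_IZ_{I'}\mid\mathcal A]\le w_Iw_{I'}e^{\theta\nu(W_I'\cap W_{I'}')}.\tag{21}
$$

We sum these bounds by the Mecke formula in four cases.

*The same endpoints.* By Equ.(20), the contribution to $EZ^2$ is at most $2e^2\mu$.

*Exactly one common endpoint.* The unit vectors whose angle with a given axis has sine at most $a$ form a fraction at most $a^{d-1}$ of the sphere. If $(x,y)\in\mathcal E$, then $|x|\ge L_*/8$. So $|y-x|\le2L_*$, and the angle of $y-x$ with the axis $\mathbb Rx$ has sine at most $8r/L_*$. Therefore

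$$
\nu\{y:(x,y)\in\mathcal E\}\le(2L_*)^d(8r/L_*)^{d-1}=2L_*(16r)^{d-1}\le1.
$$

By Equ.(20), the contribution is at most $4e^2\mu$.

*Four endpoints, with sine of the angle below $e^{-3}$.* Since $e^{-\theta\beta L}\ge e^{-2d}$ for $L\le2L_*$, the possible $I'$ for a given $I$ have measure at most $e^{-3(d-1)}e^{2d}M$. By Equ.(19) and (20), the contribution is at most $Ce^{CH^4-d}\mu^2\le e^{-H}\mu^2$.

*All remaining pairs.* By Equ.(21) and Lemma 3, the contribution is at most $(1+Ce^{-cH})\mu^2$.

Thus $EZ^2\le(1+Ce^{-cH})\mu^2+C\mu$. Apply $P(Z>0)\ge(EZ)^2/EZ^2$ and remove the conditioning, setting $Z=0$ on the exceptional event of Lemma 2. This gives

$$
P(Z>0)\ge\frac{1-Ce^{-cH}}{1+e^{CH^4}/M}.\tag{22}
$$

It remains to remove the truncation by $T$. Let $\Omega_1$ be the event that $\operatorname{dist}(z,\mathcal A)^d\le T(z)$ for all $z\in\mathcal B$. Then

$$
P(\Omega_1^c)\le\theta\int e^{-T}d\nu=2\theta e^{-H}.
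$$

Let $\Omega_2$ be the event that some segment $I$ of $\mathcal A$ meets $B(0,r)$ and satisfies

$$
\operatorname{dist}(z,I)\ge\min\{\operatorname{dist}(z,\mathcal A),\,T(z)^{1/d}\}\quad\text{for all }z\in\mathcal B.
$$

If $Z_I>0$, then $I$ has this property. A violating point would lie in $W_I$ and satisfy $\rho(z)^d<T(z)$. This is impossible in $K$ because the line is clear, and impossible outside $K$ because $\mathcal B\cap W_I'$ is empty.

Both $\Omega_1$ and $\Omega_2$ are increasing in $\mathcal A$ and decreasing in $\mathcal B$, and together they imply $D_\theta\le r$. The Harris inequality gives $P(D_\theta\le r)\ge P(\Omega_1)P(Z>0)$. Equ.(22) now proves the proposition when $H_0$ is large enough. □

### 4.3 Comparison with the Bayes Risk

*Proof of Theorem 1(b).* First let $d\ge d_0$ and $1/3\le q\le1/2$. Put

$$
\theta=\frac q{1-q},\qquad t=(d+1)\log\frac1\theta\ge d(1-2q).
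$$

Normalize the intensities of $\mathcal A,\mathcal B$ to $\nu,\theta\nu$. Then $D(\mathcal A,\mathcal B)=D_\theta$, and by scaling $D(\mathcal B,\mathcal A)$ has the law of $\theta^{-1/d}D_{1/\theta}$. Hence

$$
\varphi_d(q)\le P(D_{1/\theta}\le r_d)+P(D_\theta>r_d).
$$

Since $M_{1/\theta}(r_d)=e^{-t}$ and $M_\theta(r_d)=e^t$, Propositions 4 and 5 give

$$
\varphi_d(q)\le C_1e^{-t}+e^{-c_2H}+e^{C_2H^4-t}.
$$

Choose $H=\lfloor\min\{(t/(2C_2))^{1/4},d^{1/10}\}\rfloor$. If $H\ge H_0$, we obtain

$$
\varphi_d(q)\le Cq\exp\Big(-c\min\big\{(d(1-2q))^{1/4},\,d^{1/10}\big\}\Big).\tag{23}
$$

If $H<H_0$, then $t$ is bounded by an absolute constant, and Equ.(23) holds after enlarging $C$.

For $0<q<1/3$, take $k=\lfloor1/(3q)\rfloor$. Proposition 3 gives

$$
\varphi_d(q)\le\varphi_d(kq)/k\le6q\,\varphi_d(1/3),
$$

so Equ.(23) extends to this range. For $2\le d<d_0$, it follows from Equ.(7) after enlarging $C$ again. Thus Equ.(23) holds for all $d\ge2$ and $0\le q\le1/2$. Consequently,

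$$
(1-2q)\varphi_d(q)\le Cq\Big(\frac1d\sup_{s\ge0}se^{-cs^{1/4}}+e^{-cd^{1/10}}\Big)\le\frac{Cq}d.
$$

Substitution in Equ.(5) proves part (b). □

*Proof of Theorem 1(c).* Let $d$ be large, and choose $q$ so that $\theta=q/(1-q)=e^{-1/(d+1)}$. Then $1-2q\ge c/d$. Choose $r$ with $M_\theta(r)=1/(2C_1)$. By Equ.(10), both $r$ and $\theta^{1/d}r$ are asymptotic to $r_d$, so both satisfy Equ.(9).

Proposition 4 gives $P\{D(\mathcal A,\mathcal B)>r\}\ge1/2$. Moreover,

$$
M_{1/\theta}(\theta^{1/d}r)=\theta^{2(d+1)+(d-1)/d}M_\theta(r)\ge\frac{e^{-3}}{2C_1}.
$$

Proposition 5 with $H=H_0$ therefore gives $P\{D(\mathcal B,\mathcal A)\le r\}\ge c$. Both events are increasing in $\mathcal B$ and decreasing in $\mathcal A$. By the Harris inequality, $\varphi_d(q)\ge c/2$.

Take any density for $X$ and let $\eta\equiv q$. Equ.(5) gives $\mathcal R_{RNFLS}/\mathcal R^*\ge1+c/d$. In the finitely many remaining dimensions, take $\eta\equiv1/4$, use the lower bound in Equ.(7), and decrease $c$. □

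## 5 Discussions

For the two Gaussian classes considered in [2], Equ.(7) shows that the limiting conditional risk of RNFLS is strictly below that of NN at almost every query. The same holds for any pair of densities, almost everywhere on the set where $0<q(x)<1/2$. Theorem 1 concerns the rectified rule, and we make no claim about the risk of unrectified NFLS.

The worst-case factor $1+\Theta(1/d)$ matches that of $k$-NN with $k$ of order $d^2$. Without a margin condition, our excess risk bound is of smaller order than the $O(d^{-1/2})$ bound for simplicial interpolation in [6], and it needs only the existence of a density. If $|2\eta(X)-1|\ge d^{-1/2}$ almost surely, Equ.(23) improves the factor to $1+C\exp(-cd^{1/10})$. For a fixed hard margin, the bound in [6] decays faster than this.

These are large-sample statements. They give no rate in $n$, and the constants produced by the proofs are large. The lower bound in Equ.(7) also shows that, in a fixed dimension, RNFLS fails to reach the Bayes risk whenever NN fails to reach it.

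## 6 Conclusions

For two classes with densities in dimension $d\ge2$, RNFLS strictly improves the limiting risk of NN whenever an improvement is possible. Its worst-case ratio to the Bayes risk is $1+\Theta(1/d)$. The first fact comes from the monotonicity of rectification. The second comes from the strong dependence of the number of long retained segments on the ratio of the class densities.

Natural next questions are the best constant in the $1/d$ term, finite-sample bounds, and the extension to three or more classes.
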